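# WHEN IS THE LINEAR PART FREE? THE MINIMAX REGRET OF PARTIALLY LINEAR BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a partially linear bandit, the mean reward is a linear function of $p$ features plus an unknown function of the others. For reproducing kernel Hilbert spaces (RKHSs), the costs of learning the two parts add. We determine what happens in general. For i.i.d. contexts with polynomially many actions, we give one formula for the minimax regret. It is sharp up to logarithms for every symmetric convex class whose type-2 constant is polylogarithmic, including Hölder balls, RKHS balls, Lipschitz classes on arbitrary metric spaces, and their sums. The formula is a bias–variance trade-off in which the total squared bias is charged $p$ times. It yields a converse to the kernel theory: for such a class, the costs add at a polynomially sublinear rate if and only if the class fits inside RKHS balls with arbitrarily close regret exponents. Without any type assumption, we show that a Banach feature space gives additive regret for all feature maps if and only if it is nearly Hilbertian. We also obtain the minimax rates on the Sobolev scale $W^s_r$, where additivity fails exactly when $r>2$.

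## 1 INTRODUCTION

A contextual bandit agent repeatedly chooses from a menu of actions and observes only the reward of its choice. Its regret depends on how the reward is modeled. Linear models are cheap to learn but rigid, and nonparametric models are flexible but expensive. Partially linear models use each where it is appropriate.

Anonymous (2027) recently introduced the bandit version, with mean reward $\langle x,\theta_*\rangle+f_*(z)$ and $f_*$ in an RKHS. Their upper and lower bounds are both sums of a linear term and a kernel term, and they nearly match for the RBF kernel. This suggests that a linear part never costs more than it would on its own.

The RKHS assumption may look like a convenience, since Hölder balls have the same bandit regret as suitable RKHS balls (Liu et al., 2021; Singh, 2021). But a linear model can also amplify a small unstructured error by $\sqrt p$ (Lattimore et al., 2020), and a nonparametric function looks like such an error at fine scales. We therefore ask:

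*for a given nonparametric class, what does it cost to add $p$ linear features, and for which classes do the two costs simply add?*

The answer cannot be read off from the separate regrets. Take $z\in[0,1]^2$ and $p=\sqrt T$, and ignore logarithms. The linear class, the RKHS ball of $W^2_2$ and the Lipschitz ball each have minimax regret $T^{3/4}$. Linear plus $W^2_2$ still has regret $T^{3/4}$. Linear plus Lipschitz has regret $T^{7/8}$.

**Contributions.**

- **Regret guarantee.** We define a dimension $d_T(p,\mathcal F)$ by a convex smoothing problem that involves only the class $\mathcal F$ and the number $p$. For every symmetric convex class, `PartLinElim` attains regret $\widetilde O(\sqrt{T(p+d_T(p,\mathcal F))})$ (Theorem 1).
- **Regret lower bound.** The bound is optimal for each individual class, up to logarithms and the type-2 constant of the class, even when the menu never changes (Theorem 2).
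- **Necessity of kernels.** For classes of type 2, additivity forces containment in RKHS balls with essentially the same rate (Theorem 3). Among all Banach feature spaces, only the nearly Hilbertian ones guarantee additivity (Theorem 4).
- **Explicit rates.** We determine the minimax regret for Sobolev and Hölder classes, jointly in $p$ and $T$ (Theorem 5).

## 2 Related Works

**Contextual Bandits.** With polynomially many actions and non-adaptive contexts, elimination gives regret $\widetilde O(\sqrt{pT})$ for linear rewards (Auer, 2002; Chu et al., 2011) and $\widetilde O(\sqrt{Td_{\rm eff}})$ for kernel rewards (Valko et al., 2013). The latter result, applied to a sum of kernels, already gives an additive upper bound. Ma & Scarlett (2026) prove a nearly matching lower bound for general continuous kernels. General classes are treated through the eluder dimension (Russo & Van Roy, 2013) and the decision-estimation coefficient (Foster et al., 2021; 2022). These must be evaluated on the joint class, and do not say how regret behaves when two classes are added. Our intermediate quantity, a sum of leverage scores, is related to the dimension of Gentile et al. (2022).

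**Semiparametric and Misspecified Reward Models.** In Greenewald et al. (2017) and Krishnamurthy et al. (2018), the nonparametric term is common to all actions and can be removed by centering. An arbitrary action-dependent term of size $\varepsilon$ instead costs $\varepsilon\sqrt p\,T$ (Du et al., 2020; Lattimore et al., 2020). Bogunovic & Krause (2021) and Maran & Szepesvári (2026) study this amplification for kernels. Both misspecified linear bandits and the kernel model are instances of our formula. Lemma 3 uses the nearly orthogonal features of Du et al. and Lattimore et al. The general lower bound needs a different construction.

**Partially Linear Models and Banach Spaces.** Our upper bound combines the linear estimators of Donoho (1994) with the partialling-out of Robinson (1988) and Speckman (1988). Our lower bound uses Maurey's sampling argument (Pisier, 1981). Theorems 3 and 4 are bandit counterparts of Kwapień's (1972) characterization of Hilbert spaces. Schölpple & Steinwart (2023) use type and cotype to study which function spaces embed in an RKHS.

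## 3 Partially linear bandits with a general class

### 3.1 Notations and definitions

Write $[n]=\{1,\dots,n\}$. We use $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm HS}$ for the Frobenius norm, and $B_r^n$ for the unit ball of $\ell_r^n$. For a positive semidefinite matrix $\Gamma$, let $\operatorname{df}(\Gamma)=\operatorname{Tr}\Gamma(\Gamma+I)^{-1}$. The notation $\widetilde O,\widetilde\Theta$ hides logarithmic factors.

A *design* is a tuple $\mathbf z=(z_1,\dots,z_n)$ of points of a set $\mathcal Z$, with $n\le T$ and repetitions allowed. For a kernel $k$, the effective dimension $d_{\rm eff}(k,T)$ is the supremum of $\operatorname{df}(\Gamma)$ over Gram matrices $\Gamma$ of designs.

For a class $\mathcal F$, let $\mathcal F(\mathbf z)=\{(f(z_i))_{i\le n}:f\in\mathcal F\}$, and let $\|v\|_{\mathcal F}=\inf\{t>0:v\in t\mathcal F(\mathbf z)\}$. The *type-2 constant* $\tau_T(\mathcal F)$ is the least $\tau\ge1$ such that
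$$\mathbb E\Big\|\sum_l\sigma_l\lambda_lf_l\Big\|_{\mathcal F}^2\le\tau^2\sum_l\lambda_l^2 \tag{1}$$
for all designs and all finite families $f_l\in\mathcal F(\mathbf z)$, $\lambda_l\in\mathbb R$. Here the $\sigma_l$ are independent uniform signs.

### 3.2 Problem Setting

In round $t\in[T]$ the agent sees a menu $A_t$ of at most $K$ contexts $c=(x,z)\in\mathbb R^p\times\mathcal Z$, where $K,T\ge2$. It selects $c_t\in A_t$ and observes $y_t=g_*(c_t)+\varepsilon_t$, where
$$g_*(x,z)=\langle x,\theta_*\rangle+f_*(z),\qquad \theta_*\in\mathbb R^p,\quad f_*\in\mathcal F .$$
Let $\mathcal G$ be the class of all such functions. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\max_{c\in A_t}g_*(c)-g_*(c_t)\Big).$$

**Assumption 1 (Class).** The known class $\mathcal F$ consists of functions $\mathcal Z\to[-1,1]$. It is convex, satisfies $\mathcal F=-\mathcal F$, and every $\mathcal F(\mathbf z)$ is closed.

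**Assumption 2 (Environment).** The menus are i.i.d. from an arbitrary unknown distribution, and $|g_*|\le1$ on them. The noise variables are independent $\mathcal N(0,1)$ and independent of the menus.

No density or eigenvalue condition is imposed, and a fixed menu is allowed. Let $\mathrm{Reg}^*_T(p,\mathcal F)$ be the minimax regret over these environments with $K=T$. All our results also hold for any $K$ between $T$ and a fixed power of $T$.

**Remark 1 (Classes of type 2).** RKHS balls have $\tau_T=1$. Sobolev balls $W_r^s$ with $2\le r<\infty$ have $\tau_T=O(1)$, because $L_r$ has type 2. If $\mathcal F(\mathbf z)$ is, up to a constant factor, a linear image of a symmetric polytope with $n^{O(1)}$ facets, the sub-Gaussian maximal inequality gives $\tau_T=O(\sqrt{\log T})$. By the McShane and Whitney extension theorems, this covers Lipschitz balls on any metric space and Hölder balls. Finally, $\tau_T(\mathcal F_1+\mathcal F_2)^2\le\tau_T(\mathcal F_1)^2+\tau_T(\mathcal F_2)^2$.

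## 4 Main Results

### 4.1 The PartLinElim algorithm

The algorithm runs in epochs of $J=\lceil\log_2K\rceil+1$ stages. Each stage produces a rule that assigns an estimate and a width to every context. These rules are then applied to all later menus.

**Algorithm 1** `PartLinElim`

1. **for** epoch $\ell=0,1,\dots$ and stage $j=1,\dots,J$ **do**
2. &emsp;For any menu $A$, let $U_1(A)$ be the contexts that survive rule (3) of each earlier epoch in turn.
3. &emsp;For $i<j$, let $U_{i+1}(A)$ be the $\lceil|U_i(A)|/2\rceil$ members of $U_i(A)$ with the largest widths in stage $i$ of this epoch.
4. &emsp;For $2^\ell$ rounds, play a uniformly random member of $U_j(A_t)$.
5. &emsp;Form estimates and widths from these $2^\ell$ rounds alone.
6. **end for** (stop after round $T$)

**Reward estimation.** Given the contexts $c_1,\dots,c_n$ played in one stage, define
$$b(c)=\min\Big\{1,\ \sup\Big\{g(c):g\in\mathcal G,\ \sum_{i=1}^ng(c_i)^2\le1\Big\}\Big\}. \tag{2}$$

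**Lemma 1 (Linear weights; cf. Donoho, 1994).** *If $b(c)<1$, there is $w\in\mathbb R^n$ with $\|w\|\le b(c)$ and $|g(c)-\sum_iw_ig(c_i)|\le b(c)$ for all $g\in\mathcal G$.*

*Proof.* See Appendix B. □

We set $\widehat g(c)=\sum_iw_iy_i$ if $b(c)<1$, and $\widehat g(c)=0$ otherwise.

**Uncertainty modeling.** The confidence interval is $\widehat g(c)\pm E\,b(c)$, where $E=1+\sqrt{2\log(2KT^3)}$.

**Action selection.** After an epoch, each context uses the stage of that epoch in which its width is smallest. A context $c\in U_1(A)$ survives if
$$\widehat g(c)+E\,b(c)\ \ge\ \max_{c'\in U_1(A)}\{\widehat g(c')-E\,b(c')\}. \tag{3}$$

### 4.2 Regret Upper Bound

For a compact symmetric convex set $F\subset\mathbb R^n$ and a smoothing matrix $S\in\mathbb R^{n\times n}$, define
$$\operatorname{Risk}_p(S;F)=\|S\|_{\rm HS}^2+\sum_{i=1}^n\max_{f\in F}(f-Sf)_i^2+p\,\max_{f\in F}\sum_{i=1}^n(f-Sf)_i^2 . \tag{4}$$
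The three terms are the variance, the worst squared bias taken point by point, and $p$ times the worst total squared bias. The rate is governed by
$$d_T(p,\mathcal F)=\sup_{\mathbf z}\ \min_S\ \operatorname{Risk}_p(S;\mathcal F(\mathbf z)).$$

**Theorem 1 (Regret upper bound).** *There is a universal constant $C$ such that, for every $p\ge1$, `PartLinElim` satisfies*
$$\mathrm{Reg}_T\le C\log^2(KT)\sqrt{T\,\big(p+d_T(p,\mathcal F)\big)} .$$

**Remark 2 (Two known cases).** If $\mathcal F$ lies in the unit ball of the RKHS of $k$, then $d_T(p,\mathcal F)\le d_{\rm eff}(k,T)+p/4$ by Lemma 2, which gives the additive rate. If all $f\in\mathcal F$ are bounded by $\varepsilon$, taking $S=0$ gives the misspecified rate $\sqrt{pT}+\varepsilon\sqrt p\,T$.

**Discussion of Theorem 1.** Treating the unsmoothed part of $f_*$ as misspecification would multiply the second term of (4) by $p$. The theorem multiplies only the third, in which the maximum is outside the sum. The reason is that after partialling out, the linear fit sees the residual $f_*-Sf_*$ only through its Euclidean norm. The proof is in Appendix B.

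### 4.3 Regret Lower Bound

**Theorem 2 (Regret lower bound).** *There is a universal constant $c_0>0$ such that, for every class $\mathcal F$ and every $p\in[T]$,*
$$\mathrm{Reg}_T^*(p,\mathcal F)\ \ge\ \frac{c_0}{\tau_T(\mathcal F)}\sqrt{\frac{T\,\big(p+d_T(p,\mathcal F)\big)}{\log(eT)}} .$$
*The bound holds for a single fixed menu known to the agent. In particular, if $\tau_T(\mathcal F)$ is polylogarithmic, then*
$$\mathrm{Reg}_T^*(p,\mathcal F)=\widetilde\Theta\Big(\sqrt{T\,\big(p+d_T(p,\mathcal F)\big)}\Big).$$

**Discussion of Theorem 2.** Choosing the hardest linear features is a rank-constrained problem, and a general class has no bump functions from which to build them. We obtain the features from duality. The dual of (4) contains a least favorable prior on $\mathcal F$. We draw $f_1,\dots,f_p$ independently from this prior and set $x=(f_1(z),\dots,f_p(z))$. Inequality (1) shows that the nonparametric part can absorb the sampling error. Thus the hardest linear features are random members of the nonparametric class itself. The proof is in Appendix C.

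### 4.4 When the Costs Add

**Theorem 3 (Additivity forces a kernel).** *Suppose $\tau_T(\mathcal F)=T^{o(1)}$, and let $\alpha\in[0,1)$. The following are equivalent.*

1. *$\mathrm{Reg}^*_T(p,\mathcal F)\le T^{o(1)}\big(\sqrt{pT}+T^{(1+\alpha)/2}\big)$, uniformly over $p\in[T]$.*
2. *For every $\alpha'\in(\alpha,1)$, there is a bounded kernel $k$ on $\mathcal Z$ such that its RKHS unit ball contains $\mathcal F$ and $d_{\rm eff}(k,T)=O(T^{\alpha'})$.*

The next result has no type assumption. Let $Y$ be an infinite-dimensional Banach space. A feature map $\phi$ from a set $\mathcal Z$ into the unit ball of $Y$ defines the class
$$\mathcal F_\phi=\{z\mapsto v(\phi(z)):\|v\|_{Y^*}\le1\}.$$
The worst failure of additivity in $Y$ is
$$I_T(Y)=\sup_{\mathcal Z,\ \phi,\ p\in[T]}\ \frac{\mathrm{Reg}_T^*(p,\mathcal F_\phi)}{\sqrt{pT}+\mathrm{Reg}_T^*(0,\mathcal F_\phi)} .$$
Call $Y$ *nearly Hilbertian* if its $n$-dimensional subspaces are all within Banach–Mazur distance $n^{o(1)}$ of $\ell_2^n$.

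**Theorem 4 (Additivity characterizes nearly Hilbertian spaces).** *$I_T(Y)\le T^{o(1)}$ if and only if $Y$ is nearly Hilbertian.*

**Discussion of Theorems 3 and 4.** Suppose a class of type 2 has regret $T^{(1+\alpha)/2}$ on its own. By Theorem 3, either kernel methods come arbitrarily close to this exponent, or some number of linear features causes a polynomial loss for every algorithm.

Theorem 4 covers, for example, $\ell_r$ constraints on the parameter, and shows that only $r=2$ is always safe. The two sides fail for different reasons. For $r>2$, the linear part concentrates a small, widespread function into a tall spike. For $r<2$, it cancels a low-dimensional signal that would have revealed where a spike is. The proofs are in Appendices D and E.

## 5 Sobolev and Hölder Classes

Let $\mathcal Z=[0,1]^q$ and $1<r\le\infty$. Let $\mathcal W^s_r$ consist of the functions bounded by 1 whose seminorm of order $s$ is at most 1. For $r<\infty$, $s$ is an integer and the seminorm is the $L_r$ norm of the derivatives of order $s$. For $r=\infty$, it is the Hölder seminorm of any order $s>0$, with $s=1$ meaning Lipschitz. Assume $\beta:=s-q/r>0$.

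**Theorem 5 (Minimax rates).** *For all $p\in[T]$, with constants depending only on $(s,r,q)$,*
$$\mathrm{Reg}^*_T(p,\mathcal W_r^s)=\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{pT}+T^{\frac{\beta+q}{2\beta+q}}+p^{\frac{q}{4s+2q}}\,T^{\frac{s+q}{2s+q}}\Big\}\Big).$$

*Proof.* See Appendix F. □

The first two terms are the regrets of the separate parts. For $r\le2$ they dominate the third. For $r>2$ the third is polynomially larger than both at $p\approx T^{q/(2\beta+q)}$. Without a linear part, the rate depends on $(s,r)$ only through $\beta$ (Singh, 2021), so linear features separate classes that are otherwise equally hard.

The failure persists if menus may be arbitrarily large, in which case the linear part costs $p\sqrt T$. For Lipschitz functions on the square and $p=T^{1/4}$, each part costs $T^{3/4}$, while their sum costs at least $T^{13/16}$, up to logarithms.

## 6 Conclusion

The price of $p$ linear features is that the total squared bias of the nonparametric fit is counted $p$ times. For an RKHS this adds only $O(p)$ to the dimension, and among classes of type 2, containment in an RKHS is the only way for the costs to add.

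The formula leaves three settings open: classes with a large type-2 constant, menus that are very small or exponentially large, and adversarial menus. Jin (2026) studies adaptive menus in the linear case.

## A Additional notation and two lemmas

For a closed symmetric convex set $G\subseteq\mathbb R^n$, let
$$\omega_i(G)=\max\{g_i:g\in G,\ \|g\|\le1\},\qquad W(G)=\sum_i\omega_i(G)^2 .$$
Let $\Omega_T(p)$ be the supremum of $W(X+\mathcal F(\mathbf z))$ over designs $\mathbf z$ and subspaces $X\subseteq\mathbb R^n$ of dimension at most $p$. The sets $X+\mathcal F(\mathbf z)$ are exactly the restrictions of $\mathcal G$ to tuples of at most $T$ contexts. Taking $n=p$ and $X=\mathbb R^p$ shows that $\Omega_T(p)\ge p$ for $p\le T$.

**Lemma 2 (Ellipsoids).** *For $F=\Gamma^{1/2}B_2^n$, we have $\min_S\operatorname{Risk}_p(S;F)\le\operatorname{df}(\Gamma)+p/4$ and $W(F)\ge\operatorname{df}(\Gamma)$.*

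*Proof.* Completing the square gives
$$\min_S\big\{\|S\|_{\rm HS}^2+\operatorname{Tr}(I-S)\Gamma(I-S)^\top\big\}=\operatorname{df}(\Gamma), \tag{5}$$
with minimizer $S=\Gamma(\Gamma+I)^{-1}$. The objective in (5) equals the first two terms of (4). The third term is $p\|\Gamma(\Gamma+I)^{-2}\|_{\rm op}\le p/4$.

For the second claim, let $v=\Gamma^{1/2}(\Gamma+I)^{-1}e_i$. Then $\Gamma^{1/2}v=Se_i$ and $\|v\|^2+\|Se_i\|^2=S_{ii}$. If $S_{ii}>0$, the vector $Se_i/\sqrt{S_{ii}}$ therefore lies in $F\cap B_2^n$, so $\omega_i^2\ge S_{ii}$. □

**Lemma 3 (Spikes).** *Let $p\ge1$ and $m\le T$, and suppose $\mathcal F(z_1,\dots,z_m)\supseteq\delta B_r^m$. Put $\mu=\sqrt{4\log(2m)/p}$ and $h=\delta\max\{1,m^{-1/r}/\mu\}$. Then $\Omega_T(p)\ge\min\{m,Th^2/2\}$.*

*Proof.* By Hoeffding's inequality and a union bound, there are $x_1,\dots,x_m\in\{\pm p^{-1/2}\}^p$ with $|\langle x_i,x_j\rangle|\le\mu$ for $i\ne j$.

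On the contexts $(x_j,z_j)$, the class $\mathcal G$ realizes $he_i$ for each $i$. If $h=\delta$, take $\theta=0$. Otherwise take $\theta=hx_i$, $f(z_i)=0$, and $f(z_j)=-h\langle x_i,x_j\rangle$ for $j\neq i$. These values of $f$ have $\ell_r$ norm at most $h\mu m^{1/r}=\delta$.

Repeat each context $u=\lfloor T/m\rfloor$ times. Each of the $mu\ge T/2$ coordinates then has $\omega^2\ge\min\{h^2,1/u\}$. □

## B Proof of Theorem 1

**Proof of Lemma 1.** On the span of $\mathcal G$, let $\|g\|_{\mathcal G}$ be the gauge of $\mathcal G$ and let $\|g\|_n=(\sum_ig(c_i)^2)^{1/2}$. Both are seminorms. By (2) and homogeneity,
$$|g(c)|\le b(c)\|g\|_{\mathcal G}+b(c)\|g\|_n .$$
By the Hahn–Banach theorem, $g\mapsto g(c)$ is the sum of two linear functionals, bounded by the first and the second term respectively. The second has the form $g\mapsto\sum_iw_ig(c_i)$ with $\|w\|\le b(c)$. The first is at most $b(c)$ in absolute value on $\mathcal G$. □

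**Lemma 4.** *For every $p\ge0$, `PartLinElim` has regret at most $C\log^2(KT)\sqrt{T(1+\Omega_T(p))}$.*

*Proof.* The contexts played in a stage are independent of that stage's noise, and so is every later menu. By Lemma 1, the interval from a given stage misses $g_*(c)$, for a given member $c$ of a later menu, with probability at most $1/(KT^3)$. A union bound over stages, rounds and members shows that all these intervals are valid with probability at least $1-1/T$.

On this event the best context is never eliminated. Every survivor of epoch $\ell$ in a later menu $A$ has gap at most
$$4E\max_{c\in U_1(A)}\min_jb_j(c),$$
where $b_j$ and $U_j$ refer to stage $j$ of epoch $\ell$.

Let $\bar b_j(A)$ be the average of $b_j$ over $U_j(A)$. For $c\in U_1(A)$, let $j$ be the last index with $c\in U_j(A)$. If $j<J$, at least half of $U_j(A)$ has width at least $b_j(c)$. If $j=J$, then $U_J(A)=\{c\}$. In both cases $b_j(c)\le2\bar b_j(A)$. The gap is therefore at most $8E\sum_j\bar b_j(A)$.

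Condition on the history before stage $j$. The $n=2^\ell$ contexts of that stage and a uniform member $c_0$ of $U_j(A)$ are i.i.d., and $n+1\le T$. Let $G$ be the restriction of $\mathcal G$ to these $n+1$ contexts. A function feasible in (2) with $|g(c_0)|\le1$ has squared norm at most 2 on them. Hence $b_j(c_0)\le\sqrt2\,\omega_0(G)$. Exchangeability and Jensen's inequality give
$$\mathbb E\,\bar b_j(A)\le\sqrt{2\,\mathbb E W(G)/(n+1)}\le\sqrt{2\Omega_T(p)/2^\ell}.$$

Epoch 0 and the failure event contribute at most $2J+2$. The later epochs contribute at most
$$\sum_{\ell:\,J2^\ell<T}J2^{\ell+1}\cdot8EJ\sqrt{2\Omega_T(p)/2^\ell}=O\big(EJ^{3/2}\sqrt{T\Omega_T(p)}\big).\qquad\square$$

Write (4) as $\|S\|_{\rm HS}^2+B_1(S)^2+pB_2(S)^2$, with $B_1,B_2\ge0$ the pointwise and total biases.

**Lemma 5.** *If $\dim X\le p$, then $W(X+F)\le4\big(p+\operatorname{Risk}_p(S;F)\big)$ for every $S$.*

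*Proof.* Let $h_i\in X+f_i$, with $f_i\in F$, attain $\omega_i=\omega_i(X+F)$, and write $W=\sum_i\omega_i^2$. Let $H$ and $M$ have columns $\omega_ih_i$ and $\omega_if_i$. Then $\operatorname{Tr}H=W$ and $\|H\|_{\rm HS}\le\sqrt W$.

Let $\Pi$ be the orthogonal projection onto $(I-S)X$, so $\|\Pi\|_{\rm HS}\le\sqrt p$. Since $(I-\Pi)(I-S)(H-M)=0$,
$$H=\Pi H+(I-\Pi)SH+(I-S)M-\Pi(I-S)M .$$
Take traces and apply Cauchy–Schwarz to each term, using $\|(I-S)M\|_{\rm HS}\le\sqrt W B_2(S)$ for the last. This gives
$$W\le\sqrt W\big(\sqrt p+\|S\|_{\rm HS}+B_1(S)+\sqrt p\,B_2(S)\big).$$
Dividing by $\sqrt W$ and squaring proves the claim. □

Lemma 5 gives $\Omega_T(p)\le4(p+d_T(p,\mathcal F))$. Theorem 1 now follows from Lemma 4. □

## C Proof of Theorem 2

**Lemma 6.** *For every $p\ge0$,*
$$\Omega_T(p)\le\log(eT)\,\max\{64,\ 256\,\mathrm{Reg}^*_T(p,\mathcal F)^2/T\}.$$
*This holds even if the minimax regret is restricted to fixed, known menus.*

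*Proof.* Fix contexts $c_1,\dots,c_n$ with $n\le T$, ordered so that $\omega_1\ge\dots\ge\omega_n$. Let $u$ maximize $u\omega_u^2$, and put $\epsilon=\omega_u$ and $D=u\epsilon^2$. Then $\sum_i\omega_i^2\le D\log(eT)$. It suffices to show that $D\ge64$ forces regret at least $\sqrt{TD}/16$.

For $i\le u$, choose $g_i\in\mathcal G$ with $g_i(c_i)\ge\epsilon$ and $\sum_jg_i(c_j)^2\le1$. By Markov's inequality, the set
$$U=\Big\{j\le u:\sum_{i\le u}g_i(c_j)^2\le2\Big\}$$
has at least $u/2$ elements. Use the menu $\{c_j:j\in U\}$. Instance $i\in U$ has mean reward $\rho g_i$, where $\rho=\frac14\sqrt{u/T}$. It belongs to $\mathcal G$ and is bounded by 1 on the menu. Instance 0 has mean zero.

Fix a policy, let $a_t$ be the context it plays, and write $\operatorname{avg}$ for the average over $i\in U$. By the choice of $U$,
$$\operatorname{avg}\ \mathbb E_0\sum_tg_i(a_t)^2\le 4T/u. \tag{6}$$
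Hence $\operatorname{avg}\mathrm{KL}(P_0\|P_i)\le2\rho^2T/u=1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$.

Let $N_i$ count the rounds with $g_i(a_t)>\epsilon/2$. By (6), $\operatorname{avg}\mathbb E_0N_i\le16T/D\le T/4$. Therefore $\operatorname{avg}\mathbb E_iN_i\le T/2$. Every other round has regret at least $\rho\epsilon/2$ in instance $i$. So some instance has regret at least $T\rho\epsilon/4=\sqrt{TD}/16$. □

**Lemma 7.** *For $p\ge1$, $d_T(p,\mathcal F)\le16\,\tau_T(\mathcal F)^2\,\Omega_T(p)$.*

*Proof.* Fix a design, and write $F=\mathcal F(\mathbf z)$ and $\tau=\tau_T(\mathcal F)$. For a matrix $M$ with columns $M_i$, put $|M|=(\sum_i\|M_i\|_{\mathcal F}^2)^{1/2}$.

*Step 1: duality.* Define the compact convex sets
$$\mathcal M_1=\{M:|M|\le1\},\qquad\mathcal M_2=\operatorname{conv}\{fv^\top:f\in F,\ \|v\|\le1\}.$$
Then $B_j(S)=\max_{M\in\mathcal M_j}\operatorname{Tr}(I-S)M$ for $j=1,2$. The minimax theorem gives
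$$\begin{aligned}\min_S\sqrt{\operatorname{Risk}_p(S;F)}&\le\inf_S\big\{\|S\|_{\rm HS}+B_1(S)+\sqrt pB_2(S)\big\}\\&=\max_{H\in\mathcal M_1+\sqrt p\mathcal M_2}\ \inf_S\big\{\operatorname{Tr}H+\|S\|_{\rm HS}-\operatorname{Tr}SH\big\}.\end{aligned}$$
The inner infimum equals $\operatorname{Tr}H$ if $\|H\|_{\rm HS}\le1$, and $-\infty$ otherwise. So there is a matrix
$$H=M+\sqrt p\,\mathbb E[fv^\top],\qquad |M|\le1,\quad\|H\|_{\rm HS}\le1,$$
with $\operatorname{Tr}H\ge\min_S\sqrt{\operatorname{Risk}_p(S;F)}$. Here $(f,v)$ is a finitely supported random pair in $F\times B_2^n$.

*Step 2: sampling.* Draw $p$ independent copies $(f_l,v_l)$ and put $L=p^{-1/2}\sum_lf_lv_l^\top$. Then $H=M+\mathbb EL$. By symmetrization and (1), each column satisfies
$$\mathbb E\|L_i-\mathbb EL_i\|_{\mathcal F}^2\le\frac4p\,\mathbb E\Big\|\sum_l\sigma_lv_l(i)f_l\Big\|^2_{\mathcal F}\le4\tau^2\,\mathbb E\,v(i)^2 .$$
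Summing over $i$ shows that some realization has $|L-\mathbb EL|\le2\tau$. For this realization, $H=L+M'$ with $|M'|\le1+2\tau$.

*Step 3: the features.* Let $X=\operatorname{span}(f_1,\dots,f_p)$, which contains every column of $L$. If $H_i\neq0$, then $H_i/(\|M_i'\|_{\mathcal F}+\|H_i\|)$ lies in $(X+F)\cap B_2^n$. Therefore
$$\operatorname{Tr}H\le\sum_i\omega_i(X+F)\big(\|M'_i\|_{\mathcal F}+\|H_i\|\big)\le(2+2\tau)\sqrt{W(X+F)}\le4\tau\sqrt{\Omega_T(p)} .\qquad\square$$

Since $\Omega_T(p)\ge p$, Lemma 7 gives $p+d_T(p,\mathcal F)\le17\tau_T^2\,\Omega_T(p)$. For $p\ge1$, the menu $\{(e_1,z),(-e_1,z)\}$ with $f_*=0$ gives the standard two-armed lower bound of order $\sqrt T$. This absorbs the constant 64 in Lemma 6, and Theorem 2 follows. □

## D Proof of Theorem 3

Statement 2 implies statement 1 by Theorem 1 and Remark 2, since $\alpha'>\alpha$ is arbitrary. Conversely, assume statement 1 and fix $\alpha'\in(\alpha,1)$. With $p=\lceil T^\alpha\rceil$, Theorem 2 gives $d:=d_T(p,\mathcal F)\le T^{\alpha+o(1)}$. In particular $d\le T/2$ for large $T$.

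Fix a finite set $\mathcal Z_0\subseteq\mathcal Z$, and let $\mathcal S=\operatorname{conv}\{ff^\top:f\in\mathcal F(\mathcal Z_0)\}$. For a probability vector $\nu$ on $\mathcal Z_0$, let $D_\nu=\operatorname{diag}(\nu)$. No constant below depends on $\mathcal Z_0$.

*Step 1: every prior on $\mathcal F$ has decaying spectrum.* Fix $\Sigma\in\mathcal S$, and choose vectors $\psi(z)$ with Gram matrix $p\Sigma$. For a design in $\mathcal Z_0$, put $V=\sum_i\psi(z_i)\psi(z_i)^\top$. The maximum in the last term of (4) is at least the average under the mixture defining $\Sigma$. So (5) gives $\operatorname{df}(V)\le d$ for every design.

Now choose $T-1$ points maximizing $\det(I+V)$, and append any $z\in\mathcal Z_0$. The leverage of a point $z'$ in the enlarged design is $\psi(z')^\top(I+V+\psi(z)\psi(z)^\top)^{-1}\psi(z')$. These leverages sum to at most $d$. Deleting a point multiplies the determinant by one minus its leverage. By maximality, $z$ has the smallest leverage, which is at most $d/T\le1/2$. The Sherman–Morrison formula then gives
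$$\psi(z)^\top(I+V)^{-1}\psi(z)\le2d/T .$$
For any $\nu$, put $V_\nu=T\sum_z\nu(z)\psi(z)\psi(z)^\top$. Then
$$\operatorname{df}(V_\nu)\le\operatorname{df}(V_\nu+V)\le\operatorname{Tr}V_\nu(I+V)^{-1}+\operatorname{df}(V)\le3d .$$

Let $\xi_1,\xi_2,\dots$ be the eigenvalues of $\Xi=D_\nu^{1/2}\Sigma D_\nu^{1/2}$. The nonzero eigenvalues of $V_\nu$ are the nonzero numbers $pT\xi_i$. So at most $6d\le T^{\alpha+o(1)}$ of the $\xi_i$ exceed $T^{-1-\alpha}$. This holds for all large $T$, and $\sum_i\xi_i\le1$. Since $\alpha/(1+\alpha)<\alpha'/(1+\alpha')$, summing over dyadic ranges gives
$$\operatorname{Tr}\Xi^{\alpha'/(1+\alpha')}\le C_1\qquad\text{for all }\Sigma,\nu. \tag{7}$$

*Step 2: one kernel for all priors and designs.* For $P\succ0$, let
$$\Psi(P;\Sigma,\nu)=\operatorname{Tr}(P\Sigma)+\operatorname{Tr}\big(D_\nu^{1/2}P^{-1}D_\nu^{1/2}\big)^{\alpha'} .$$
The second term equals $\operatorname{Tr}(P^{-1/2}D_\nu P^{-1/2})^{\alpha'}$, so $\Psi$ is concave in $(\Sigma,\nu)$. For $\nu>0$ it also equals $\operatorname{Tr}(D_\nu^{-1/2}PD_\nu^{-1/2})^{-\alpha'}$, so $\Psi$ is convex in $P$. Convexity extends to all $\nu$ by continuity.

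For $\nu>0$, take $P=D_\nu^{1/2}(\Xi+\eta I)^{-1/(1+\alpha')}D_\nu^{1/2}$ and let $\eta\to0$. By (7), $\inf_P\Psi\le2C_1$. Any $\nu$ is at most twice its average with the uniform distribution, so $\inf_P\Psi\le4C_1$ in general.

The pairs $(\Sigma,\nu)$ form a compact convex set. The minimax theorem thus gives one $P$ with $\Psi\le5C_1$ for all pairs. The matrix $\Gamma=5C_1P^{-1}$ satisfies
$$\Gamma\succeq ff^\top\ \text{ for all }f\in\mathcal F(\mathcal Z_0),\qquad\operatorname{Tr}\big(D_\nu^{1/2}\Gamma D_\nu^{1/2}\big)^{\alpha'}\le C_2\ \text{ for all }\nu. \tag{8}$$

*Step 3: the whole domain.* Taking point masses in (8) bounds every entry of $\Gamma$ by $C_3=C_2^{1/\alpha'}$. For each finite $\mathcal Z_0$, the symmetric functions whose restriction satisfies (8) form a nonempty closed subset of the compact space $[-C_3,C_3]^{\mathcal Z\times\mathcal Z}$. These subsets shrink as $\mathcal Z_0$ grows, so they have a common element $k$.

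The first condition in (8) says that $k$ is a kernel whose RKHS unit ball contains $\mathcal F$. Apply the second to the empirical measure of a design and use $t/(1+t)\le t^{\alpha'}$. This gives $d_{\rm eff}(k,T)\le C_2T^{\alpha'}$. □

## E Proof of Theorem 4

**Sufficiency.** For any design, the vectors $\phi(z_i)$ span a subspace of dimension at most $T$. By the Hahn–Banach theorem, $\mathcal F_\phi(\mathbf z)$ is a linear image of the dual ball of that subspace. Hence
$$\Gamma^{1/2}B_2^n\subseteq\mathcal F_\phi(\mathbf z)\subseteq\rho\,\Gamma^{1/2}B_2^n$$
for some $\Gamma$, with $1\le\rho\le T^{o(1)}$ uniformly. Lemma 2 gives $d_T(p,\mathcal F_\phi)\le\rho^2(\Omega_T(0)+p/4)$. Now apply Theorem 1, and bound $\Omega_T(0)$ by Lemma 6.

**Necessity.** We use two classical facts. First, $Y$ contains 2-isomorphic copies of $\ell^N_{a}$ for all $N$ when $a$ is the supremum of its types or the infimum of its cotypes (Maurey & Pisier, 1976). Second, if $Y$ has type $a$ and cotype $b$, its $n$-dimensional subspaces are $O(n^{1/a-1/b})$-isomorphic to $\ell_2^n$ (Tomczak-Jaegermann, 1989).

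So if $Y$ is not nearly Hilbertian, it contains 2-isomorphic copies of $\ell_{r'}^N$ for all $N$, for some $r'\in[1,\infty]\setminus\{2\}$. Let $r$ be the conjugate exponent. Any class $\mathcal F$ with features in $B_{r'}^N$ and parameters in $B_r^N$ then yields a class $\mathcal F_\phi$ between $\mathcal F/2$ and $\mathcal F$. This changes $\Omega_T$ by at most a factor 4.

Put $p=\lceil N^{1-|1/2-1/r|}\rceil$. By Lemmas 4 and 6, it suffices to find, for all large $N$, such a class and a horizon $T=N^{O(1)}$ with
$$\Omega_T(p)\ge N/2,\qquad\Omega_T(0)=O(p\log N). \tag{9}$$

*Case $r>2$.* Take $T=N$ and $\mathcal F=\delta B_r^N$ on $\mathcal Z=[N]$, where $\delta=N^{1/r}\sqrt{4\log(2N)/p}\le1$. Lemma 3 gives the first bound in (9). The second follows from $\Omega_T(0)\le N\delta^2$.

*Case $r<2$.* By Garnaev & Gluskin (1984), there is $V\in\mathbb R^{N\times p}$ with orthonormal columns such that $\|v\|\le C\sqrt{\log N/p}\,\|v\|_1$ whenever $V^\top v=0$. Applying this to $v-VV^\top v$ shows that
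$$v\in B_r^N,\ \ \|V^\top v\|\le1/N\quad\Longrightarrow\quad\|v\|\le\kappa:=C'N^{1-1/r}\sqrt{\log N/p}. \tag{10}$$

Next choose $u_1,\dots,u_N\in\mathbb R^p$ with $\|u_i\|\le N$, such that any $2p$ of them form a matrix with least singular value at least $t=N^{-5}$. Standard Gaussian vectors work. Indeed, the norm bound holds with high probability. Given it, a failure gives a point of a $(t/N^2)$-net of the sphere whose image has norm at most $2t$. A union bound over subsets and net points bounds this probability by $N^{2p}(3N^2/t)^p(2t)^{2p}=(12/N)^p$.

Let $T=N^{19}$ and $\epsilon=N^{-9}$, so that $T\epsilon^2=N$. On $\mathcal Z=[N]$, use the features $\epsilon(e_i+N^7Vu_i)\in B_2^N\subseteq B_{r'}^N$. The class consists of the functions
$$f_v(i)=\epsilon v_i+\epsilon N^7\langle u_i,V^\top v\rangle,\qquad v\in B_r^N .$$
With linear features $x_i=u_i$, the second term can be cancelled, so $\mathcal G$ realizes each spike $\epsilon e_i$. Repeating each context $T/N$ times gives $\Omega_T(p)\ge N$.

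To bound $\Omega_T(0)$, fix a design. Let $X$ be the space of restrictions of the functions $i\mapsto\langle u_i,\theta\rangle$. Call a point *heavy* if it occurs at least $T/N^2$ times. Lemmas 2 and 5 give, for any subspace $X'$,
$$W(X'+\Gamma^{1/2}B_2^n)\le5\dim X'+4\operatorname{Tr}\Gamma. \tag{11}$$

Suppose fewer than $2p$ points are heavy. Let $X'$ be spanned by $X$ and the indicators of the heavy points. The other points occupy at most $T/N$ positions, and $\|v\|\le1$. So $\mathcal F(\mathbf z)\subseteq X'+\Gamma^{1/2}B_2^n$ with $\operatorname{Tr}\Gamma\le\epsilon^2T/N=1$. By (11), $W(\mathcal F(\mathbf z))=O(p)$.

Otherwise, take $2p$ heavy points and any $f_v$ of norm at most 1 on the design. Its values at these distinct points have norm at most $N/\sqrt T=\epsilon\sqrt N$. Hence $N^7t\,\|V^\top v\|\le\sqrt N+1$, so $\|V^\top v\|\le1/N$ and (10) applies. Thus $\mathcal F(\mathbf z)\cap B_2^n\subseteq X+\Gamma^{1/2}B_2^n$ with $\operatorname{Tr}\Gamma\le N\kappa^2=O(p\log N)$. Now (11) proves (9). □

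## F Proof of Theorem 5

**Upper bound.** Fix a design and $m\ge1$. For a dyadic cube $Q$, let $|Q|$ be its volume and $n_Q$ its number of design points. Following Birman & Solomyak (1967), start from $[0,1]^q$ and split $Q$ whenever
$$|Q|>1/m\qquad\text{or}\qquad n_Q|Q|^{2\beta/q}>Tm^{-1-2\beta/q}.$$
At a level with volume $v\le1/m$, at most $m(mv)^{2\beta/q}$ cubes are split. The final partition therefore has $O(m)$ cubes. Let $S$ be the orthogonal projection onto the restrictions of piecewise polynomials of degree less than $s$. Then $\|S\|_{\rm HS}^2=O(m)$.

Let $|f|_Q$ be the seminorm of $f$ on $Q$. These numbers have $\ell_r$ norm at most 1 over the partition. On $Q$, some polynomial of degree less than $s$ approximates $f$ uniformly within $C|Q|^{\beta/q}|f|_Q$. This is the Bramble–Hilbert estimate (Brenner & Scott, 2008, Section 4.3), or Taylor's theorem when $r=\infty$.

Let $\zeta$ be the vector of these approximation errors, so $f-Sf=\zeta-S\zeta$. For $z_i\in Q$,
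$$|(f-Sf)_i|\le Cm^{-\beta/q}\big(1+\sqrt{n_QS_{ii}}\big).$$
The trace of $S$ on each cube is $O(1)$, so $B_1(S)^2=O(Tm^{-2\beta/q})$. By the stopping rule and Hölder's inequality,
$$\|f-Sf\|^2\le\|\zeta\|^2\le CTm^{-1-2\beta/q}\sum_Q|f|_Q^2=O\big(Tm^{-2\beta/q-2/\max\{r,2\}}\big).$$

For $r\ge2$, the last exponent is $-2s/q$, and we choose $m=T^{q/(2\beta+q)}+(pT)^{q/(2s+q)}$. For $r<2$, we choose $m=T^{q/(2\beta+q)}+p$. In both cases $d_T(p,\mathcal W_r^s)=O(m)$. Theorem 1 and the trivial bound $2T$ give the upper bound.

**Lower bound.** Place $m\le T$ disjoint smooth bumps of width of order $m^{-1/q}$. By scaling, the class realizes $\delta B_r^m$ at their centers, with $\delta$ of order $m^{-\beta/q}$. Lemma 3 gives, for a constant $c_1>0$,
$$\Omega_T(p)\ge c_1\min\Big\{m,\ \max\Big\{Tm^{-2\beta/q},\ \frac{pT\,m^{-2s/q}}{\log(2T)}\Big\}\Big\}.$$
Take $m=\lfloor T^{q/(2\beta+q)}\rfloor$, and then $m=\min\{T,\lfloor(pT)^{q/(2s+q)}\rfloor\}$. Together with $\Omega_T(p)\ge p$, Lemma 6 and the two-armed lower bound, these choices give the three terms of the theorem. □
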